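# Settling Down with Hazy Beliefs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Prospecting players choose best replies to randomly perturbed beliefs, and replace at random any belief that fails a statistical test. A theorem of Foster and Young (1996) says that in every finite game such players become good predictors, and that their beliefs and strategies approach the set of Nash equilibria in probability. This note gives a short proof. When sampling accidents and changes of parameters are suppressed, the expected *total* number of periods in which anyone is wrong is small, and these periods cannot be concentrated at one late date. The rule and its parameters are unchanged. One regularity condition is added, on tie-breaking among payoff-identical dominant actions. It holds automatically for the canonical haze, and the convergence of strategies does not need it.

---

Why should players who replace discredited beliefs by random guesses ever settle on an equilibrium? Foster and Young (1996) answer that haze in the beliefs smooths the best replies, that the smoothed replies have a fixed point, and that beliefs near this point are much easier to find than to lose. Their proof shows that the players' parameters stay nearly synchronized, divides play into three kinds of cycles, estimates how long cycles last, and compares stationary probabilities. Two steps are left open. Their estimate (36) has all players draw new beliefs together, although only those whose tests fail do so. And no mixing estimate links the stationary probabilities to the probabilities at a given date.

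Later work deals with different rules. The closest is Foster and Young (2003), where players use approximate best replies and the main conclusion concerns the proportion of time spent near equilibrium. I borrow from that paper the distinction between responsive and unresponsive players, and the idea that one player's wrong belief can force the others to revise. Yang and Wu (2025) assume a property of this kind in a model with finitely many beliefs and synchronized tests, and compare their process with one whose tests never err. Yongacoglu, Arslan, Pavel and Yüksel (2024) likewise construct paths to equilibrium by spreading dissatisfaction. For payoff-based testing, convergence is known in two-person games (Foster and Young, 2006) and, with a modified rule, in generic games (Germano and Lugosi, 2007).

The proof below treats the original rule. It keeps the 1996 fixed point and replaces the analysis of cycles by a count of mistakes. To pass from the count to a particular date, it uses the fact that two consecutive stretches without a test have the same effect as one. This step is an elementary relative of the zero-two law of Ornstein and Sucheston (1970; see also Foguel, 1976), and is proved directly.

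## 2. The prospecting rule and the theorem

Consider a game with $n\ge2$ players, finite action sets $X_i$ and payoff functions $u_i$. Put $d=\sum_i|X_i|$. Write $\Delta_i$ for $i$'s mixed strategies, $\Delta_{-i}=\prod_{j\ne i}\Delta_j$ for his beliefs, and $|\cdot|$ for the Euclidean norm.

Player $i$ has a measurable best-reply selection $B_i:\Delta_{-i}\to\Delta_i$ and a continuous positive density $\nu_i$ on $\Delta_{-i}$.[^1] Let $\sigma_r=2^{-r}$. For each *round* $r\ge1$ and *core belief* $c\in\Delta_{-i}$, he has a *haze* density $\omega_{i,r}(\cdot\mid c)$ on $\Delta_{-i}$ such that

i) $\omega_{i,r}(\cdot\mid c)$ converges to the point mass at $c$ as $r\to\infty$;

ii) its variance is positive and at most $\sigma_r^2$;

iii) $\|\omega_{i,r}(\cdot\mid c)-\omega_{i,r}(\cdot\mid c')\|_1\le (L/\sigma_r)|c-c'|$ for a constant $L$.

The canonical haze is uniform on the beliefs within $\sigma_r$ of $c$. Conditions (i)–(iii) imply[^2]

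$$\eta_r:=\max_i\sup_c\int|p-c|\,\omega_{i,r}(p\mid c)\,dp\to0. \tag{1}$$

Each player begins in round 1 with a core belief drawn from $\nu_i$ (any initial belief would do). In round $r$, with core belief $c$, he proceeds as follows. All randomizations are independent.

1. He plays a *block* of $\sigma_r^{-3}$ periods. In each he draws a belief $p$ from $\omega_{i,r}(\cdot\mid c)$ and plays $B_i(p)$.
2. At the end of the block he *tests* with probability $\sigma_r$. The test *fails* if $|Q-c|>2\sigma_r$, where $Q\in\Delta_{-i}$ lists his opponents' empirical frequencies in the block. After a failure he draws a new core belief from $\nu_i$.
3. If he has tested, he advances to round $r+1$ with probability $2^{-1/\sigma_r}$. In every case he then begins a new block.

As in the 1996 proof, his *strategy* is the distribution of his action before the haze is drawn:

$$\mu_{i,r}(c)=\int B_i(p)\,\omega_{i,r}(p\mid c)\,dp .$$

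By (iii), $\mu_{i,r}$ has Lipschitz constant $L/\sigma_r$. Let $c_i^t$, $p_{-i}^t$ and $q_i^t$ denote his core belief, belief and strategy in period $t$.

Call an action *dominant* if it is a best reply to every belief. The added condition is this:

(T) If $i$ has two or more dominant actions, then $\mu_{i,r}(c)\to B_i(c)$ for almost every $c$.

**THEOREM 1.** *In any finite game, prospecting players who satisfy (T) are rational. They are good predictors: with probability one,*

$$\frac1T\sum_{t=1}^T|p^t_{-i}-q^t_{-i}|^2\to0\quad\text{for all } i.$$

*Moreover, for each $\varepsilon>0$ and all sufficiently large $t$, with probability at least $1-\varepsilon$ there is a Nash equilibrium $q^*$ such that $|p^t_{-i}-q^*_{-i}|<\varepsilon$ and $|q^t_i-q^*_i|<\varepsilon$ for all $i$.*

Condition (T) does not appear in the 1996 statement, but it excludes no game and no haze. By (i), it holds whenever $B_i$ is continuous almost everywhere, for instance when ties are broken by a fixed order or a fixed lottery. With the canonical haze it holds for every measurable $B_i$, by Lebesgue's differentiation theorem. The end of section 4 shows what is proved without it.

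Rationality is built into the rule. Say that a player $i$ in round $r$ is *wrong* if $|c_i-q_{-i}|\ge3\sigma_r$, and that a period is *bad* if someone is wrong in it. The rest of the theorem will follow from one estimate: for large $t$,

$$\Pr(\text{period } t \text{ is bad})\le(\log_2t)^C\,t^{-1/(8d)}. \tag{2}$$

Here and below, $C$ is a constant that depends only on the game and the rule, and may change from line to line.

## 3. Counting mistakes

Call player $i$ *inert* if each $\mu_{i,r}$ is a constant function. Call him *responsive* if there is $\gamma>0$ such that, for all large $r$, all $\beta\in\Delta_i$ and all $w\in\Delta_{-i}$, some belief $v$ satisfies

$$|\mu_{i,r}(v)-\beta|\ge\gamma\quad\text{and}\quad|v-w|\ge\gamma. \tag{3}$$

Such a player can refute any forecast of his behavior while holding a wrong belief himself.

**LEMMA 1.** *Every player is inert or responsive.*

PROOF. Given two distinct points, at least one is as far from $w$ as half the distance between them. So $i$ is responsive if there are finitely many pairs of distinct beliefs such that, for large $r$ and every $\beta$, the map $\mu_{i,r}$ sends both members of some pair at least a fixed distance from $\beta$.

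Suppose $i$ has no dominant action. For each action $x$, choose a pair in the nonempty open set of beliefs to which $x$ is not a best reply. At both members, the probability that $\mu_{i,r}$ gives to $x$ tends to zero, by (i). Every $\beta$ gives some action probability at least $1/d$, so $i$ is responsive.

Suppose $i$ has a dominant action. If $B_i$ is almost everywhere constant, he is inert. This includes the case of a unique dominant action, which is the only best reply to any interior belief. Otherwise (T) applies, and for some $\lambda<\lambda'$ a coordinate of $B_i$ is at most $\lambda$ on one set of positive measure and at least $\lambda'$ on another. From each set choose a pair of points at which $\mu_{i,r}\to B_i$. These two pairs show that $i$ is responsive. ∎

Now let $\ell$ be large, and fix a round for each player. Write $\sigma_i$ and $\mu_i$ for player $i$'s parameter and strategy map in his round, and suppose that

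$$\ell/2\le1/\sigma_i\le4\ell\quad\text{for all } i. \tag{4}$$

Let $N$ be the least power of 8 that is at least $(4\ell)^3$. Every block length divides $N$, and the quotients are bounded independently of $\ell$. Hence the probability $a$ that nobody tests in $N$ consecutive periods is $1-O(1/\ell)$. In particular, $a\ge1/2$.

A block of player $i$ is *misleading* if $q_{-i}$ is constant throughout it and yet $|Q-q_{-i}|\ge\sigma_i$. The *ideal process* starts from any history of at least $N$ periods that leaves the players in the given rounds. It follows the prospecting rule with two changes: nobody advances to another round, and in testing a misleading block, $Q$ is replaced by $q_{-i}$. Thus, whenever $q_{-i}$ is constant throughout a tested block,

$$i\text{ passes if }|c_i-q_{-i}|\le\sigma_i,\qquad i\text{ fails if he is wrong.} \tag{5}$$

**LEMMA 2.** *From any start, the expected total number of bad periods in the ideal process is at most $\ell^C$.*

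PROOF. Each of the following events has probability at least $\rho=\ell^{-C}$, conditionally on the past.

- (E1) Nobody tests in the next $N$ periods.
- (E2) A given player who is now wrong fails within $2N$ periods, and no other test occurs before or at that time.
- (E3) A player who is about to draw a core belief draws it within $\ell^{-3}$ of a prescribed point.

Indeed, (E1) has probability $a$. For (E2), it suffices by (5) that he test his next complete block and that no other test occur meanwhile. This has probability at least $a^2/(4\ell)$. For (E3), the densities $\nu_i$ are bounded below on polytopes of dimension less than $d$. Simultaneous draws are independent, so we may always regard the draw under consideration as the last of them. Note that moving a core belief by $\ell^{-3}$ moves the strategy by at most $4L\ell^{-2}$.

*Failures of responsive players.* By Brouwer's theorem there is a profile $\hat q$ with $\mu_j(\hat q_{-j})=\hat q_j$ for all $j$. Say that $j$ is *placed* if $|c_j-\hat q_{-j}|\le\ell^{-3}$. If everyone is placed, then $|c_j-q_{-j}|=O(\ell^{-2})\le\sigma_j$ for all $j$. If (E1) then occurs, the blocks already under way go untested, and by (5) nobody ever fails again.

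Suppose a responsive player $i$ has just failed. Take an opponent $j$. Let $\beta$ be $j$'s core belief about $i$, and let $w$ be the current $q_{-i}$ with its $j$th component replaced by $\hat q_j$. Choose $v$ as in (3), and consider this sequence:

- Player $i$ draws within $\ell^{-3}$ of $v$. Now $j$ is wrong, since $|q_i-\beta|\ge\gamma-O(\ell^{-2})$.
- Player $j$ fails and becomes placed. Now $i$ is wrong, since $|c_i-q_{-i}|\ge\gamma-O(\ell^{-2})$.
- Player $i$ fails again.

Do this for each opponent in turn. Then let $i$ become placed, and let (E1) occur. Fewer than $4n$ events of types (E1)–(E3) are required. So, with conditional probability at least $\rho^{4n}$, no test fails more than $4nN$ periods after $i$'s original failure.

Let $R$ count the periods that end with a responsive player's failure. On any path, at most $4nN+1$ of them can lie within $4nN$ periods of the last failure. Taking expectations gives

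$$\rho^{4n}\,\mathbb E R\le4nN+1 .$$

*Failures of inert players.* Whenever an inert player $j$ fails, he has probability at least $\rho$ of drawing within $\sigma_j$ of $q_{-j}$. After such a draw he cannot fail until $q_{-j}$ has changed, and this requires a responsive player's failure. He therefore makes at most $R+1$ such draws, and his expected number of failures is at most $(\mathbb ER+1)/\rho$. Thus the number $F$ of periods that end with anyone's failure satisfies $\mathbb EF\le\ell^C$.

*Bad periods.* By (E2), each bad period is followed within $2N$ periods by a failure with conditional probability at least $\rho$. Each failure follows at most $2N$ periods in this way. So the expected number of bad periods is at most $2N\,\mathbb EF/\rho\le\ell^C$. ∎

## 4. From a total count to a single date

Number the periods of the ideal process $0,1,2,\dots$, and let $b_k$ be the probability that period $kN$ is bad.

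**LEMMA 3.** *From any start, $b_k\le\ell^Ck^{-1/4}$ for all $k\ge4$.*

PROOF. Divide time into *epochs* of $N$ periods. Let $Z_k$ record the core beliefs in period $kN$, together with the strategies and actions in the preceding $N$ periods. Blocks end at the same positions in every epoch, and no test looks back more than $N$ periods. So $Z_k$ is a homogeneous Markov chain. Call its kernel $K$, and write $b_k=\mathbb Ef(Z_k)$, where $f$ is the indicator that someone is wrong.

Let $I_j$ be the indicator that nobody tests in the $j$th epoch. It has mean $a$ and is independent of everything before that epoch. Let $S$ be the transition kernel conditional on there being no test. This kernel keeps the core beliefs and replaces the record by $N$ fresh periods of play, so $S^2=S$. Consequently, for $1\le j\le k$,

$$\mathbb E[f(Z_k)\mid I_j=1]=\mathbb E[f(Z_{k+1})\mid I_j=I_{j+1}=1],$$

because both sides equal $K^{j-1}SK^{k-j}f(Z_0)$. Averaging over $j$ gives

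$$\mathbb E[Uf(Z_k)]=\mathbb E[Vf(Z_{k+1})],\qquad U=\frac1{ak}\sum_{j=1}^kI_j,\quad V=\frac1{a^2k}\sum_{j=1}^kI_jI_{j+1}.$$

Both $U$ and $V$ have mean one. Their variances are at most $1/k$ and $9/k$, since $a\ge1/2$ and each term of $V$ is correlated with at most two others. Hence

$$|b_{k+1}-b_k|\le \mathbb E|U-1|+\mathbb E|V-1|\le4/\sqrt k\qquad(k\ge1).$$

Put $m=\lceil k^{1/4}\rceil$. By Lemma 2, one of $b_{k-m+1},\dots,b_k$ is at most $\ell^C/m$. Therefore $b_k\le\ell^C/m+4m/\sqrt{k/2}$, which gives the bound. ∎

PROOF OF THEOREM 1. Given a large $t$, put $\ell=\log_2t$, define $N$ as above, and set

$$k=\lceil t^{1/(2d)}\rceil,\qquad s=t-kN\ge t/2 .$$

If (4) holds in period $s$, start the ideal process there, using the same random numbers as the actual process. The two agree through period $t$ unless one of three things happens.

*Condition (4) does not hold in period $s$.* To have $1/\sigma_i>4\ell$, a player must have left a round with $1/\sigma_r>2\ell$. This has probability at most $t\cdot2^{-2\ell}=1/t$. In the other direction, round $r$ has expected length $\sigma_r^{-4}2^{1/\sigma_r}$, so the rounds with $1/\sigma_r<\ell/2$ have expected total length at most $\ell^5\sqrt t$. By Markov's inequality, a player is still in one of them in period $s$ with probability at most $2\ell^5/\sqrt t$.

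*Condition (4) holds, but someone advances between $s$ and $t$.* This has probability at most $nkN\,2^{-\ell/2}=nkN/\sqrt t$.

*A block that ends between $s$ and $t$, in a round allowed by (4), is misleading.* Condition on the history at the start of the block. For as long as $q_{-i}$ stays constant, the opponents' actions coincide with an independent sample from it. By Hoeffding (1963), the mean of $m$ independent $[0,1]$-valued variables misses its expectation by $\delta$ or more with probability at most $2e^{-2m\delta^2}$. Apply this to each coordinate, with $m=\sigma_i^{-3}$ and $\delta=\sigma_i/\sqrt d$. The block is misleading with probability at most

$$2d\,e^{-2/(d\sigma_i)}\le2d\,t^{-1/d}.$$

There are at most $n(k+1)N$ choices of player and starting date.

Together these events have probability at most $\ell^Ct^{-1/(2d)}$. Adding the bound of Lemma 3 proves (2).

Next, let $e_i^t$ be the expectation of $|p_{-i}^t-q_{-i}^t|$ conditional on everything before period $t$. These variables are bounded. If period $t$ is not bad, then $e_i^t\le\eta_r+3\sigma_r$, where $r$ is $i$'s current round. Every round ends with probability one, so this bound tends to zero almost surely, by (1). It follows from (2) that $e_i^t\to0$ in probability and in mean. Hence $|p_{-i}^t-q_{-i}^t|\to0$ in probability.

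By (2) again, $\sum_t\mathbf 1\{t\text{ is bad}\}/t$ is almost surely finite. By Kronecker's lemma the bad periods then have density zero, so the time averages of $e_i^t$ tend to zero almost surely. The time averages of $|p_{-i}^t-q_{-i}^t|-e_i^t$ do so too, by the strong law for bounded martingale differences. Since the errors $|p_{-i}^t-q_{-i}^t|$ are bounded, their mean squares also vanish. This proves good prediction.

Finally, let

$$g(q)=\max_i\max_{x\in X_i}\,[u_i(x,q_{-i})-u_i(q)].$$

This function is continuous and nonnegative, and vanishes exactly at the Nash equilibria. Let $M$ be a Lipschitz constant for the payoffs. Since $B_i(p)$ is a best reply to $p$,

$$u_i(x,q_{-i}^t)-u_i(B_i(p),q_{-i}^t)\le2M|p-q_{-i}^t| .$$

Integrating against $i$'s haze gives $g(q^t)\le2M\max_ie_i^t$, which tends to zero in probability. By compactness, so does the distance from $q^t$ to the set of equilibria. The last assertion of the theorem follows on taking $q^*$ to be an equilibrium nearest to $q^t$. ∎

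Suppose now that (T) is dropped. The proof of Lemma 1 still shows that every player without a dominant action is responsive. Call a period bad only when one of these players is wrong. The bound on $\mathbb ER$ in Lemma 2 did not use the opponents' types, and the count of bad periods now works with $R$ in place of $F$. Hence (2) holds, and these players predict well. The remaining players use only dominant actions, because their beliefs are almost surely interior, so they contribute nothing to $g$. Strategies therefore still approach the set of Nash equilibria in probability.

Thus (T) is used only for the accuracy of the beliefs of players who have a dominant action. I have not settled whether that assertion survives when (T) fails. Such a failure requires duplicate dominant actions, a non-canonical haze, and tie-breaking that is discontinuous on a set of positive measure.

[^1]: Positivity is how I read "full support" in the 1996 paper, whose estimate (36) also relies on a lower bound for the search probabilities.

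[^2]: Let $\bar p_r(c)$ be the mean of the haze. If $|c-c'|\le\sigma_r/L$, then by (iii) the two hazes differ by at most $1/2$ on any event. By (ii) and Chebyshev's inequality, each gives mass at least $8/9$ to the ball of radius $3\sigma_r$ about its mean, so these balls meet. Subdividing a segment gives $|\bar p_r(c)-\bar p_r(c')|\le6L|c-c'|+6\sigma_r$ for all $c,c'$. The pointwise convergence $\bar p_r(c)\to c$ supplied by (i) is therefore uniform on the compact set $\Delta_{-i}$. The integral in (1) is at most $\sigma_r+|\bar p_r(c)-c|$.
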